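# On provably correct variational inference for topic models with short documents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Awasthi and Risteski proved that variational inference can recover a topic model, and left open the case of short documents. Their analysis needs documents long enough to reveal the frequency of every word, topics that are nearly disjoint or rich in anchor words, and a dominating topic in each document.

We show that, for any fixed accuracy, $O(\log K)$ words per document suffice, where $K$ is the number of topics. The vocabulary size is arbitrary, and the only assumption on the topic-word matrix is that small sets of topics are robustly linearly independent. For sparse priors, variational EM started from seeds of constant purity then recovers every topic in polynomial time. There may be no anchor words, every word may belong to every topic, and there may be exponentially more topics than words.

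Logarithmic length is optimal for this class among all algorithms, even with seeds and unlimited data. Reaching it depends on where the inner loop of the E-step starts. The customary uniform start can fail on documents of length $\Omega(K/\log K)$, while a greedy start of comparable cost succeeds at length $O(\log K\log\log K)$.

## 1 Introduction

Variational inference is a standard way to fit topic models (Blei et al., 2003). It is routinely applied to documents of a few hundred words over a vocabulary of tens of thousands. The word counts of such a document are a very poor estimate of its word distribution.

The first convergence guarantee for the method, due to Awasthi and Risteski (2015), concerns the opposite regime: every word's empirical frequency must be within a factor $1\pm\epsilon$ of its expectation. They identify two obstacles to shorter documents. The variational approximation may be too inaccurate, and the updates may fail to reach the true parameters.

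We resolve both issues for sparse priors and seeded initialization, at the optimal document length. The argument also removes their support, anchor word and dynamic range assumptions, as well as the dominating topic and the thresholded M-step. What remains is an identifiability condition, of a kind that is needed to determine a document's topic proportions even when the topics are known.

## 2 Topic models

There are $K$ topics and $N$ words. Topic $k$ is a probability vector $\beta^*_k$, the $k$th row of a matrix $\beta^*$. To generate a document, draw proportions $\gamma^*$ from a prior on the simplex $\Delta_K$, and then draw words $w_1,\dots,w_n$ independently from $f^*=\gamma^*\beta^*$. We write $S$ for the support of $\gamma^*$. The corpus consists of $D$ independent documents.

Several other estimators have recovery guarantees. They use anchor words (Arora et al., 2012), linearly independent topics with a Dirichlet prior (Anandkumar et al., 2012), or sufficiently scattered proportions (Chen et al., 2023). Li et al. (2016) analyze specially designed alternating updates. All of these results require $K\le N$. Without separation between topics, identifiability can require documents of length linear in $K$ (Rabani et al., 2014; Nguyen and Ho, 2026).

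Later work on variational inference has mostly studied the approximation. Pati et al. (2018) bound the risk of the global optimizer. Ghorbani et al. (2019) find an instability in a Gaussian analogue of the model. Zhong et al. (2025) show, with the topics known, that the mean-field posterior is accurate when the average document length is much larger than $K$, and that this is tight over general models. These results do not show that the iterates recover the topics.

Closest in assumptions is Arora et al. (2016). With $\beta^*$ known, they infer sparse proportions from $O(\log K)$ words by finding the support and maximizing the likelihood on it. Our first two assumptions follow theirs. Our results also parallel those for Gaussian mixtures at separation $\sqrt{\log K}$ (Regev and Vijayaraghavan, 2017; Kwon and Caramanis, 2020), and for alternating minimization in dictionary learning (Agarwal et al., 2013; Arora et al., 2015).

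Informally, we prove the following. Sections 5 and 6 give the details.

**Theorem.** *For sparse topic models in which small sets of topics are robustly independent, seeded variational EM recovers all topics in polynomial time from documents of length $O(\log K)$. No algorithm can do so from documents of length $o(\log K)$.*

## 3 Variational updates for short documents

### 3.1 The mean-field objective

We use the relaxation of Blei et al. (2003) with a symmetric Dirichlet hyperparameter $\alpha\in(0,1)$. This is a parameter of the algorithm, and the true prior need not be Dirichlet.

Let $\beta$ be the current estimate. A document is assigned a Dirichlet distribution with parameters $\alpha+m_k$, where $m\ge0$ and $\sum_km_k=n$. Position $i$ is assigned a distribution $\phi_i$ over topics. With $\psi$ the digamma function, the optimal $\phi$ given $m$ is

$$\phi_{ik}=\frac{\theta_k\beta_{k,w_i}}{(\theta\beta)_{w_i}},\qquad \theta_k=\frac1n e^{\psi(\alpha+m_k)}. \tag{3.1}$$

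A *sweep* of coordinate ascent replaces $m_k$ by $\sum_i\phi_{ik}$.

For a nonnegative vector $p$, put $\ell(p)=\sum_i\log(p\beta)_{w_i}$. Up to a constant, the variational lower bound is

$$J(m)=\ell(\theta)-\sum_kg(m_k),\qquad g(m)=\int_0^m\big(x\psi'(\alpha+x)-1\big)\,dx. \tag{3.2}$$

Indeed, up to a constant, the KL divergence between the two Dirichlet distributions is $\sum_k[m_k\psi(\alpha+m_k)-\log\Gamma(\alpha+m_k)+\log\Gamma(\alpha)]$, and the bracket equals $g(m_k)+m_k$.

The M-step is the usual one with pseudocounts $\eta_w$. Every iteration uses the same corpus:

$$\beta^{t+1}_{kw}\ \propto\ \eta_w+\frac K{Dn}\sum_{d=1}^D\ \sum_{i:\,w_{d,i}=w}\phi_{d,i,k}. \tag{3.3}$$

### 3.2 Three versions of the E-step

The function $J$ is not concave, so we must specify how it is optimized. Each version below returns a vector $m$, from which $\phi$ is computed by (3.1). Here $T$ bounds the number of topics in a document, and $\gamma_0$ is a lower bound on their proportions.

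**Algorithm 1 (Exact).** Return a maximizer of $J$. It is enough to return any $m$ that does at least as well as every $T$-sparse integer vector. Enumerating these vectors, optionally followed by sweeps, takes polynomial time for constant $T$.

**Algorithm 2 (Screened).** Maximize $\ell(p)$, to within an additive 1, over $T$-sparse $p\in\Delta_K$. Start $m$ uniform on $\{k:p_k\ge\gamma_0/2\}$, or arbitrarily if that set is empty. Then run ordinary sweeps.

**Algorithm 3 (Greedy).** Proceed as in Algorithm 2, but obtain $p$ as follows. Start at any vertex of $\Delta_K$. Repeat $s$ times the update $p\leftarrow(p+\tau e_l)/(1+\tau)$, choosing the coordinate vector $e_l$ that maximizes $\ell$.

A greedy step costs $O(Kn)$, the same as a sweep. Greedy mixture fitting goes back to Li and Barron (1999), and sparse restarts of the E-step are used in practice (Hughes et al., 2015).

## 4 Initialization

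The user supplies a word distribution $b_k$ for each topic. We call these *seeds of purity $1-\rho$* if $b_k\ge(1-\rho)\beta^*_k$ entrywise. An example, used by Awasthi and Risteski, is the word distribution of a document in which topic $k$ has proportion at least $1-\rho$.

Let $\hat\mu$ be the empirical word distribution of the corpus, and put $\nu_w=\hat\mu_w+\frac1K\sum_kb_{kw}+\frac1N$. For parameters $\xi>0$ and $L\ge1$, we take any pseudocounts satisfying

$$e^{-L}\nu_w\le\eta_w\le\xi\nu_w,$$

and initialize with $\beta^0_k\propto b_k+\eta$. The main choice is $\eta=\xi\nu$, for which $L=\log(1/\xi)$. Uniform smoothing $\eta_w=\xi/N$ is covered with $L=\log(3N/\xi)$.

Smoothing absorbs errors smaller than $\eta_w$ in $b_{kw}$. A seed can therefore also be obtained by pooling polynomially many short documents of the required purity.

## 5 Case study 1: Identifiable topics, logarithmic length

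Fix constants $T,\sigma,\gamma_0,\Lambda$, and let $K\ge4T$. There is one assumption on the topic-word matrix.

- **(A1)** *Robust independence of small sets:* $\|x\beta^*\|_1\ge\sigma\|x\|_1$ for every $x$ with at most $4T$ nonzero entries.

There are two assumptions on the prior.

- **(A2)** *Sparse documents:* $|S|\le T$, and $\gamma^*_k\ge\gamma_0$ for $k\in S$.
- **(A3)** *Weakly dependent supports:* every set of $T$ topics equals $S$ with probability at least $1/(\Lambda K^T)$. Also $\Pr[k\in S]\le\Lambda/K$ and $\Pr[k,l\in S]\le\Lambda/K^2$ for $k\ne l$.

The proportions may depend on $S$ arbitrarily. For Algorithm 3 only, we add:

- **(A1⁺)** The inequality in (A1) also holds for $x=p-q$ whenever $p,q\in\Delta_K$ and $q$ is $T$-sparse.

Assumption (A3) follows from the independent topic inclusion property of Awasthi and Risteski. Both of their topic classes satisfy (A1) and (A1⁺). With anchor words, take $\sigma$ to be the anchor mass. With almost disjoint supports, (A1) follows by restricting to words used by just one topic in the support of $x$. For (A1⁺), restrict to words used by no topic with $x_k<0$. Our constant lower bound in (A2) is stronger than their inverse polynomial one.

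Fix any positive $\lambda\le\sigma^2\gamma_0^2/(256T)$. Throughout, $c$ and $C$ denote suitably small and large positive constants depending only on $T,\sigma,\gamma_0,\Lambda,\lambda$. Their values may differ between occurrences.

**Theorem 1.** *Assume (A1)–(A3) and $\xi\le c/L^6$. Suppose that $\beta_k^0\ge e^{-L}\beta_k^*$ and $KL(\beta^*_k\|\beta^0_k)\le c/L^2$ for all $k$, and that*

$$n\ge C\big(L\log K+\xi^{-2}\log(1/\xi)\big),\qquad D\ge Ce^{2L}(KN)^3\log(nN).$$

*Run one of the following:*

- *Algorithm 1 with $\alpha=e^{-\lambda n}$.*
- *Algorithm 2 with any $\alpha\le c/(L+\log K)$ and at least $C\xi^{-2}$ sweeps.*
- *Algorithm 3 with $\alpha$ and sweeps as for Algorithm 2, $\tau=\lambda\gamma_0/4$ and $s=\lceil C\log(L+\log K)\rceil$. In this case assume also (A1⁺) and $n\ge C\log K\log\log K$.*

*Then with probability at least $1-n^{-KN}$, for all $t\ge1$,*

$$\max_kKL(\beta^*_k\|\beta^t_k)\le\epsilon_t:=C\Big(\frac{L^2}{\sqrt t}+L^{3/2}\xi^{1/4}\Big).$$

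*Moreover, the E-step at $\beta^t$ gives $\|m/n-\gamma^*\|_1\le C\sqrt{\epsilon_t}$ on all but a $3\xi$ fraction of the documents.*

When $n=\Theta(\log K)$, Algorithm 1 uses $\alpha=K^{-\Theta(1)}$. For fixed $L$ and large $K$, the other two algorithms allow the common choice $\alpha=1/K$. Reducing the smoothing in stages makes the required purity independent of the target accuracy.

**Corollary 2.** *Under (A1)–(A3), seeds of purity $1-c$ suffice to recover every topic to any $\ell_1$ error $\epsilon\in(0,1/2)$ with high probability. This takes $\mathrm{poly}(1/\epsilon)$ iterations on $\mathrm{poly}(K,N,1/\epsilon)$ documents of length $O(\log(1/\epsilon)\log K)+\mathrm{poly}(1/\epsilon)$.*

**Outline of the proof.** There are three steps.

- *Progress of the population updates.* Suppose first that supports are known and documents are infinite. The misfit of the documents containing a topic controls that topic's error. The optimality conditions of the E-step make errors in the proportions harmless to first order. Together these facts decrease the average KL error. A second inequality shows that each topic is affected by the others only through this average.
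- *Inference on a short document.* Each E-step finds the support on all but a $\xi/K$ fraction of documents. This precision matters because all the mistakes could be charged to one topic. The guarantee survives conditioning on any single word, so rare words are assigned correctly too.
- *Finite corpus.* The pseudocounts absorb the sampling error. The actual update then dominates $1-O(\xi)$ times the population update, entry by entry.

## 6 Case study 2: Heavily overlapping topics, lower bounds

Consider *sign topics*

$$\beta^*_{kw}=\frac{1+h_k\chi_{kw}}N,\qquad h_k\in[3/8,5/8], \tag{6.1}$$

where the vectors $\chi_k\in\{\pm1\}^N$ each sum to zero and satisfy $|\langle\chi_k,\chi_l\rangle|\le N/(16T)$ for $k\ne l$. Random balanced vectors have this property for even $N\ge CT^2\log K$. Every word has comparable probability in every topic.

These topics satisfy (A1) and (A1⁺) with $\sigma=1/(20T)$. In both conditions some coordinate has $|x_k|\ge\|x\|_1/(4T)$, and then

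$$\|x\beta^*\|_1\ge|\langle x\beta^*,\chi_k\rangle|\ge\Big(\frac3{32T}-\frac5{128T}\Big)\|x\|_1.$$

They show that the dependence on $K$ in Corollary 2 is optimal.

**Theorem 3.** *Fix $T$. Let $K$ be large, $n\le c\log K$ and $0<\rho\le1/4$. For every prior there are two matrices of sign topics, with common seeds of purity $1-\rho$, that generate exactly the same distribution of documents. Some topic of the first is at $\ell_1$ distance at least $\rho$ from every topic of the second.*

They also show that the start of the inner loop matters. The customary start is $m_k=n/K$ for all $k$.

**Theorem 4.** *For large even $K$, there is a model satisfying (A1)–(A3) and (A1⁺), with $T=2$ and absolute constants, for which the following holds. Suppose*

$$C\log K\le n\le\frac K{500\log K},\qquad D\ge K^5,\qquad\alpha\le1/K,\qquad\xi\le10^{-4}.$$

*Use the perfect seeds $b=\beta^*$. In each E-step, run any positive number of sweeps from the customary start. Then with probability $1-o(1)$, we have $\|\beta_k^t-\beta_k^*\|_1\ge0.16$ for all $k$ and all $t\ge1$.*

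On the same model and with the same $\alpha$, Algorithm 3 reaches any fixed accuracy at length $O(\log K\log\log K)$.

## 7 Discussion and open problems

For seeded learning of this class of topic models, the mean-field approximation costs at most a constant factor in document length at fixed accuracy. Starting its inner loop uniformly can cost exponentially more.

Our guarantee is local, and we do not know how to find seeds from short documents under (A1) alone. We treat $T$ and $\gamma_0$ as constants. In particular, data drawn from a Dirichlet prior are not covered, since they have arbitrarily small proportions. We have not optimized the dependence on the accuracy or the number of documents. Finally, the long-document results of Awasthi and Risteski give geometric convergence and entrywise accuracy, while ours give polynomial convergence in KL divergence. It would be interesting to know which additional assumptions those stronger conclusions require.

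---

# Supplementary material

## A Notation

For an estimate $\beta$, write

$$d_k=KL(\beta^*_k\|\beta_k),\qquad x_k=\|\beta_k^*-\beta_k\|_1,\qquad\bar\beta_w=\frac1K\sum_k\beta_{kw}.$$

Let $\pi_k^*=\mathbf E\gamma_k^*$ and $\Psi=\sum_k\pi_k^*d_k$. By (A2) and (A3), both $\pi^*_k$ and $\Pr[k\in S]$ are $\Theta(1/K)$. We write $\Delta(S)$ for the probability vectors supported on $S$, and $\|p\|_0$ for the size of the support of $p$.

Let $\delta$ be a small constant and $R=C_0e^L$. Let $\mathcal B$ be the set of row-stochastic matrices with

$$d_k\le\delta,\qquad\beta_{kw}\ge\frac{\beta^*_{kw}+\bar\beta_w+1/N}R\qquad\text{for all }k,w.$$

On $\mathcal B$ we have

$$x_k\le\sqrt{2d_k},\qquad d_k\le CLx_k,\qquad\sum_l\beta_{lw}\le KR\min_k\beta_{kw}. \tag{A.1}$$

The first is Pinsker's inequality. The second follows from $y\log y\le(y-1)(1+\log R)$ for $1\le y\le R$.

We choose $\delta$ first, then $C_0$, and then the constants in the hypotheses of Theorem 1. Those hypotheses make each of

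$$\frac{\log(KRn/\xi)}n,\qquad\frac{L\log(K/\xi)}n,\qquad\frac{\log n}{\xi^2n}$$

smaller than any prescribed constant.

## B Case study 1: Proof of convergence

### B.1 The population updates

Fix $\beta\in\mathcal B$. For proportions $\gamma^*$ with support $S$, let $\gamma$ minimize $KL(f^*\|\gamma\beta)$ over $\Delta(S)$. Put

$$f=\gamma\beta,\qquad r_w=f_w^*/f_w,\qquad F=KL(f^*\|f).$$

These depend on $\gamma^*$ but not on the sampled words. Write $\bar F=\mathbf EF$ and $F_k=\mathbf E[F\mid k\in S]$. Joint convexity of KL divergence gives $F\le\sum_k\gamma_k^*d_k$. Hence $F\le\delta$ and $\bar F\le\Psi$.

For $p\in\Delta_K$ with $\|p\|_0\le3T$, and for all $p\in\Delta_K$ under (A1⁺),

$$\sigma\|p-\gamma^*\|_1\le\|p\beta-f^*\|_1+\sum_kp_kx_k. \tag{B.1}$$

For $p=\gamma$ the right side is at most $2\sqrt{2\delta}$. Thus $\gamma_k^*/2\le\gamma_k\le2\gamma_k^*$. In particular $\gamma$ is interior to $\Delta(S)$, and its optimality conditions are

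$$\sum_w\beta_{kw}r_w=1\qquad(k\in S). \tag{B.2}$$

With $\pi_k=\mathbf E\gamma_k$, the *population update* is

$$\beta^\circ_{kw}=\beta_{kw}\,\mathbf E[\gamma_kr_w]/\pi_k.$$

Its rows sum to one by (B.2). We denote its errors by $d_k^\circ$ and $\Psi^\circ$.

We first show that a good fit forces accurate topics. The idea of isolating a vector by intersecting spans is familiar from uniqueness proofs in dictionary learning (Hillar and Sommer, 2015).

**Lemma 5.** *For every $k$, $x_k^2\le C(F_k+\bar F)$. Consequently $\sum_k\pi_k^*x_k^2\le C\bar F$ and $\mathbf E\|\gamma-\gamma^*\|_1^2\le C\bar F$.*

*Proof.* For each set $Q$ of $T$ topics, put $\omega(Q)^2=2\mathbf E[F\mid S=Q]$. By Pinsker's inequality, we can choose proportions with support $Q$ for which $\|f-f^*\|_1\le\omega(Q)$. Call their fitted proportions $\gamma^Q$.

Let $U\ni k$ contain $2T-1$ topics, and put $\omega_U=\max_{Q\subseteq U}\omega(Q)$. Take any $y\in[-1,1]^N$ orthogonal to all $\beta_l^*$ with $l\in U$, and set $z_l=\langle y,\beta_l\rangle$. For every $Q\subseteq U$,

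$$\Big|\sum_{l\in Q}\gamma^Q_lz_l\Big|=|\langle y,f-f^*\rangle|\le\omega_U.$$

Some $T$ of the numbers $z_l$, $l\in U$, are all nonnegative or all nonpositive. Taking $Q$ to be their indices shows that each has absolute value at most $2\omega_U/\gamma_0$. If $k$ is not among them, replace one of these indices by $k$ and apply the inequality again. In either case $|z_k|\le6\omega_U/\gamma_0^2$.

By $\ell_1$–$\ell_\infty$ duality, $\beta_k=u\beta^*+v$ with $u$ supported on $U$ and $\|v\|_1\le C\omega_U$. Do the same for a set $U'$ of the same size with $U\cap U'=\{k\}$, obtaining $u',v'$. By (A1),

$$\sum_{l\ne k}|u_l|\le\|u-u'\|_1\le C(\omega_U+\omega_{U'}).$$

Summing the entries of $\beta_k$ gives $|\sum_lu_l-1|\le\|v\|_1$. Hence $x_k\le C(\omega_U+\omega_{U'})$.

Square this, bound each maximum by a sum, and average over uniformly random $U,U'$. We get a constant times two averages of $\omega(Q)^2$: over the sets containing $k$, and over the sets avoiding $k$. By (A3), these are at most $CF_k$ and $C\bar F$ respectively. This proves the first claim.

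The second follows from $\sum_k\pi_k^*F_k\le T\bar F$. The third follows from the second by squaring (B.1) at $p=\gamma$. ∎

For $k\in S$, define $a_k=\sum_w\beta_{kw}^*\log r_w$. Set $a_k=0$ for $k\notin S$.

**Lemma 6.** *We have $\sum_k\gamma_k^*a_k=F$. For every $k$, $a_k\le d_k$ and $|a_k|\le C\sqrt{\delta F}$.*

*Proof.* The identity is the definition of $F$. For $k\in S$, Jensen's inequality and (B.2) give

$$a_k-d_k=\sum_w\beta_{kw}^*\log\frac{r_w\beta_{kw}}{\beta_{kw}^*}\le\log\sum_wr_w\beta_{kw}=0.$$

For the last bound, put $u(r)=\min(r-1,1)$ and $\Phi(r)=r\log r-r+1$, so that $F=\sum_wf_w\Phi(r_w)$. Each of

$$r|\log r-u(r)|,\qquad|r-1-u(r)|,\qquad(1+r)u(r)^2$$

is at most $C\Phi(r)$ on $[0,\infty)$, as one checks at $0$, $1$ and $\infty$. Writing $u_w=u(r_w)$ and using (B.2),

$$a_k=\sum_w\beta^*_{kw}(\log r_w-u_w)-\sum_w\beta_{kw}(r_w-1-u_w)+\sum_w(\beta^*_{kw}-\beta_{kw})u_w.$$

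We have $\beta^*_{kw}\le r_wf_w/\gamma_0$ and $\beta_{kw}\le2f_w/\gamma_0$. The first two sums are therefore $O(F)$. By Cauchy–Schwarz, the third has absolute value at most

$$\Big(\sum_w\big(\sqrt{\beta^*_{kw}}-\sqrt{\beta_{kw}}\big)^2\Big)^{1/2}\Big(2\sum_w(\beta^*_{kw}+\beta_{kw})u_w^2\Big)^{1/2}\le C\sqrt{d_kF}.$$

Since $F,d_k\le\delta$, the bound follows. ∎

We use the KL divergence from the truth as a potential, as in the analysis of convex problems by Csiszár and Tusnády (1984). Lemmas 5 and 6 control the terms caused by nonconvexity.

**Lemma 7.** *For $\beta\in\mathcal B$,*

$$\Psi^\circ\le\Psi-c\Psi^2/L^2,\qquad d_k^\circ\le d_k-cd_k^2/L^2+C\Psi.$$

*Proof.* Jensen's inequality gives

$$d_k-d_k^\circ=\sum_w\beta^*_{kw}\log\frac{\mathbf E[\gamma_kr_w]}{\pi_k}\ge\frac{\mathbf E[\gamma_ka_k]}{\pi_k}. \tag{B.3}$$

Put $v_k=(\pi_k^*/\pi_k)\gamma_k-\gamma_k^*$. Multiplying (B.3) by $\pi_k^*$ and summing,

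$$\Psi-\Psi^\circ\ge\bar F+\sum_k\mathbf E[v_ka_k].$$

Now $v_k=(\gamma_k-\gamma_k^*)+\gamma_k(\pi_k^*-\pi_k)/\pi_k$. We also have $\pi_k\ge c\Pr[k\in S]$ and

$$(\pi_k^*-\pi_k)^2\le\Pr[k\in S]\,\mathbf E(\gamma_k-\gamma_k^*)^2.$$

Thus $\mathbf Ev_k^2\le C\mathbf E(\gamma_k-\gamma_k^*)^2$, and Lemma 5 gives $\sum_k\mathbf Ev_k^2\le C\bar F$. Lemma 6 gives $\sum_k\mathbf Ea_k^2\le C\delta\bar F$. By Cauchy–Schwarz,

$$\Psi-\Psi^\circ\ge(1-C\sqrt\delta)\bar F\ge\bar F/2.$$

Lemma 5 and (A.1) give $\bar F\ge c(\sum_k\pi_k^*x_k)^2\ge c\Psi^2/L^2$. This proves the first inequality.

For $k\in S$, Lemma 6 gives $\gamma_k^*a_k\ge F-\sum_{l\in S\setminus\{k\}}d_l$. Hence

$$\gamma_ka_k\ge F/2-2\sum_{l\in S\setminus\{k\}}d_l.$$

Insert this in (B.3). Since $\Pr[l\in S\mid k\in S]\le C/K$ for $l\neq k$, we obtain $d_k-d_k^\circ\ge F_k/2-C\Psi$. Finally, $F_k\ge cx_k^2-\bar F\ge cd_k^2/L^2-\Psi$. ∎

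### B.2 The likelihood of a short document

Keep $\beta\in\mathcal B$ fixed and put $B=6\log(Kn/\xi)$. Define two events for a document.

- $G_1$: for all $p\in\Delta_K$,
$$\ell(p)-\ell(\gamma)\le\frac{\lambda n}{10}+B\|p\|_0-\frac n8\|p\beta-f^*\|_1^2.$$
- $G_2$: for all $p\in\Delta(S)$ with $\|p-\gamma\|_1\ge\xi$,
$$\ell(p)-\ell(\gamma)\le-\sigma^2\xi^2n/32.$$

**Lemma 8.** *Condition on $\gamma^*$ and on any possible value of $w_1$. Then $G_1$ fails with probability at most $\xi/K$, and $G_2$ fails with probability at most $\xi$.*

*Proof.* For $G_1$, write

$$\ell(p)-\ell(\gamma)=\log\frac{(p\beta)_{w_1}}{f_{w_1}}+\sum_{i\ge2}\log r_{w_i}+\sum_{i\ge2}\log\frac{(p\beta)_{w_i}}{f^*_{w_i}}.$$

By (A.1), the first term is at most $\log(KR)\le\lambda n/20$.

For the second term, note that $r\le2R$ and

$$\mathbf E_{f^*}(\log r)_+\le F+\sum_w(f_w-f_w^*)_+\le2\sqrt\delta.$$

With $\zeta=1/\log(2R)$, this gives $\mathbf E_{f^*}r^\zeta\le1+4\zeta\sqrt\delta$. By Markov's inequality, the second term exceeds $\lambda n/20$ with probability at most

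$$e^{-\zeta n(\lambda/20-4\sqrt\delta)}\le e^{-cn/L}\le\xi/(2K).$$

For the third term, first fix $p$. The Hellinger affinity satisfies $\mathbf E_{f^*}\sqrt{p\beta/f^*}\le\exp(-\|p\beta-f^*\|_1^2/8)$. So for any $u>0$, the term exceeds $u-\frac n8\|p\beta-f^*\|_1^2$ with probability at most $e^{-u/2}$.

To handle all $p$ with $\|p\|_0=j$, round to the probability vector $p'_k\propto\lceil np_k\rceil$. There are at most $(Kn)^j$ such vectors. Since $p\le(1+j/n)p'$ and $\|p-p'\|_1\le2j/n$, passing from $p'$ back to $p$ costs at most $2j$ in the inequality. Take $u=4j\log(Kn/\xi)$. The total failure probability is at most $\sum_{j\ge1}(\xi^2/(Kn))^j\le\xi/(2K)$.

For $G_2$, concavity reduces the claim to $\|p-\gamma\|_1=\xi$. For $k\in S$ put $Z_k(w)=\beta_{kw}/f_w\in[0,2/\gamma_0]$, and let $y=\sum_k(p_k-\gamma_k)Z_k$. Then $|y|\le C\xi\le1/2$, and $\mathbf E_{f^*}y=0$ by (B.2). By (A1),

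$$\mathbf E_{f^*}|y|\ge\|(p-\gamma)\beta\|_1-C\xi\|f-f^*\|_1\ge(\sigma-C\sqrt\delta)\xi\ge\sigma\xi/2.$$

By Hoeffding's inequality, the empirical means of all $Z_k$ and $Z_kZ_l$ are within $\sigma^2\xi/64$ of their expectations, except with probability $Ce^{-c\xi^2n}\le\xi$. Fixing $w_1$ changes these means by only $O(1/n)$. On this event, $\log(1+y)\le y-y^2/4$ gives

$$\frac{\ell(p)-\ell(\gamma)}n\le\sigma^2\xi^2\Big(\frac1{64}-\frac1{16}+\frac1{256}\Big)\le-\frac{\sigma^2\xi^2}{32}.\qquad∎$$

### B.3 Correctness of the E-steps

To allow reuse of the corpus, we let the E-step run at a nearby matrix. Call $\beta,\tilde\beta\in\mathcal B$ *adjacent* if $|\log(\tilde\beta_{kw}/\beta_{kw})|\le1/n$ for all $k,w$. The quantities $\gamma,f,\ell,G_1,G_2$ refer to $\beta$. The log-likelihood $\tilde\ell$ at $\tilde\beta$ satisfies $|\tilde\ell-\ell|\le1$.

**Lemma 9.** *Let $\beta,\tilde\beta$ be adjacent, and run any E-step of Theorem 1 at $\tilde\beta$. On $G_1$, we have $\sum_{l\notin S}\phi_{il}\le\xi/K$ for all $i$. On $G_1\cap G_2$, we also have $\|m/n-\gamma\|_1\le C\xi$ and*

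$$\phi_{ik}=(1\pm C\xi)\frac{\gamma_k\beta_{k,w_i}}{f_{w_i}}\qquad(k\in S).$$

*Proof.* The standard bounds $\log y-1/y\le\psi(y)\le\log y$ give

$$(m_k-1)/n\le\theta_k\le(m_k+\alpha)/n. \tag{B.4}$$

**Algorithm 1.** Integrating $y^{-2}+(y+1)^{-1}\le\psi'(y)\le y^{-2}+y^{-1}$ in (3.2) gives

$$\big(\log(m/\alpha)-1\big)_+-2\log(1+m)\le g(m)\le\log(1+m/\alpha). \tag{B.5}$$

Let $A=\{k:m_k\ge\alpha^{1/4}\}$. The hypotheses make $\alpha^{1/4}=e^{-\lambda n/4}$ at most $(KRn)^{-3}$, so $A$ carries all but at most 1 of the mass of $m$. Let $p$ be the restriction of $m$ to $A$, normalized to sum to one. Then $\theta_k\le p_k+2\alpha^{1/4}$ for every $k$, and (A.1) gives $\tilde\ell(\theta)\le\tilde\ell(p)+1$. By (B.5), $\sum_{k\notin A}g(m_k)\ge-1$.

Round $n\gamma$ to an integer vector supported on $S$ with sum $n$, changing each entry by at most 1. By (B.4) and (B.5), its objective is at least $\tilde\ell(\gamma)-|S|\lambda n-C\log n$. The returned $m$ does at least as well, so

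$$\sum_{k\in A}g(m_k)-|S|\lambda n\le\ell(p)-\ell(\gamma)+C\log n. \tag{B.6}$$

On $A$, (B.5) gives $g(m_k)\ge0.7\lambda n$. Since $B\le\lambda n/(20T)$, the event $G_1$ turns (B.6) into

$$0.7|A|-|S|\le0.2+\frac{|A|}{20T}-\frac{\|p\beta-f^*\|_1^2}{8\lambda}.$$

It follows that $|A|\le2T$ and $\|p\beta-f^*\|_1\le\sqrt{8T\lambda}\le\sigma\gamma_0/4$. By (B.1), $\|p-\gamma^*\|_1<\gamma_0/2$. Hence $S\subseteq A$ and $m_k\ge cn$ on $S$.

On $S$, (B.5) now gives the sharper bound $g(m_k)\ge\lambda n-C\log n$. Using (B.6) and $G_1$ again yields $0.7|A\setminus S|\le0.3$, so $A=S$. Therefore

$$\sum_{l\notin S}\phi_{il}\le CKR\alpha^{1/4}\le\xi/K.$$

Finally, (B.6) now gives $\ell(p)\ge\ell(\gamma)-C\log n$. On $G_2$ this forces $\|p-\gamma\|_1<\xi$. The remaining claims follow from (B.4) and (3.1).

**Screening in Algorithms 2 and 3.** On $G_1$ we have the implication

$$\tilde\ell(p)\ge\tilde\ell(\gamma)-\lambda n\quad\Longrightarrow\quad\|p-\gamma^*\|_1<\gamma_0/2. \tag{B.7}$$

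It holds when $\|p\|_0\le T$, and when $\|p\|_0\le s+1$ under the hypotheses for Algorithm 3. In both cases $B\|p\|_0\le\lambda n/2$. Thus $G_1$ gives $\|p\beta-f^*\|_1\le4\sqrt\lambda\le\sigma\gamma_0/4$, and (B.1) applies.

The vector in Algorithm 2 satisfies the premise of (B.7), so screening returns exactly $S$.

For Algorithm 3, let $p$ be the current vector and put $\kappa=\gamma_0/2$. For a word $w$, set $y_l=\tilde\beta_{lw}/(p\tilde\beta)_w$ and $\bar y=\sum_l\gamma_ly_l$. Since $y_l\le\bar y/\kappa$ on $S$, two applications of concavity give

$$\sum_l\gamma_l\log(1+\tau y_l)\ge\kappa\log\Big(1+\frac{\tau\bar y}\kappa\Big)\ge\kappa\log\Big(1+\frac\tau\kappa\Big)+\frac{\kappa\tau}{\kappa+\tau}\log\bar y.$$

Average over the document and subtract $\log(1+\tau)$. The best $l$ does at least as well as the average over $l\sim\gamma$. So the gap $E=(\tilde\ell(\gamma)-\tilde\ell(p))/n$ obeys

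$$E^+\le\Big(1-\frac{\kappa\tau}{\kappa+\tau}\Big)E+\frac{\tau^2}{2\kappa}.$$

The fixed point is at most $\tau/\kappa=\lambda/2$, and initially $E\le\log(KR)$. After $s$ steps $E\le\lambda$, and screening again returns $S$.

**The sweeps.** Let $\hat\gamma$ maximize $\tilde\ell$ on $\Delta(S)$. By (B.7), $\hat\gamma_k\ge\gamma_0/2$ on $S$. Let $q$ be the normalized restriction of the current $m$ to $S$, and put $V=KL(\hat\gamma\|q)$. We show that sweeps preserve

$$\sum_{l\notin S}m_l\le\alpha,\qquad V\le\log(2/\gamma_0)+1. \tag{B.8}$$

Both bounds hold at the start. They imply $q_k\ge c$ and $\theta_k=(1\pm C/n)q_k$ on $S$. Off $S$, we have $n\theta_l\le e^{\psi(2\alpha)}\le e^{1-1/(2\alpha)}$. By (A.1) and the bound on $\alpha$,

$$\sum_{l\notin S}\phi_{il}\le\frac{CKR}n e^{-1/(2\alpha)}\le\frac\alpha{Kn}.$$

This preserves the first bound in (B.8) and gives the first claim of the lemma.

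On $S$, the sweep gives $q_k^+=(1\pm C/n)q_kH_k(q)$, where

$$H_k(q)=\frac1n\sum_i\frac{\tilde\beta_{k,w_i}}{(q\tilde\beta)_{w_i}}.$$

Optimality gives $H_k(\hat\gamma)=1$. Apply Jensen's inequality to $\log H_k(q)$, using the summands of $H_k(\hat\gamma)$ as weights. Averaging over $k\sim\hat\gamma$ gives $\sum_k\hat\gamma_k\log H_k(q)\ge(\tilde\ell(\hat\gamma)-\tilde\ell(q))/n$. Thus

$$V^+\le V-\frac{\tilde\ell(\hat\gamma)-\tilde\ell(q)}n+\frac Cn. \tag{B.9}$$

If $\|q-\gamma^*\|_1\ge\gamma_0/2$, then $V$ decreases by (B.7). Otherwise $V\le\log(2/\gamma_0)$, and $V$ increases by at most $C/n$. This proves (B.8).

On $G_2$ we have $\|\hat\gamma-\gamma\|_1<\xi$. If $\|q-\gamma\|_1\ge\xi$, then (B.9) decreases $V$ by at least $c\xi^2$. Otherwise $V$ and $V^+$ are at most $C\xi^2$. So $V\le C\xi^2$ after $C\xi^{-2}$ sweeps and at all later times. Pinsker's inequality gives $\|q-\gamma\|_1\le C\xi$, and the remaining claims follow. ∎

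### B.4 The M-step on a finite corpus

Write (3.3) as $\beta^+_{kw}=(\hat C_{kw}+\eta_w/K)/M_k$. Here $\hat C_{kw}$ is the double sum in (3.3) divided by $Dn$, and $M_k$ normalizes the row.

**Lemma 10.** *There is an event of probability at least $1-n^{-KN}$, defined without reference to the seeds, on which the following holds. Every $\tilde\beta\in\mathcal B$ has an adjacent $\beta\in\mathcal B$ such that one iteration from $\tilde\beta$ satisfies*

$$\beta^+\ge(1-C\xi)\beta^\circ\ \text{ entrywise},\qquad M_k=(1\pm C\xi)\pi_k.$$

*For this $\beta$, the event $G_1\cap G_2$ fails on at most a $3\xi$ fraction of the corpus.*

*Proof.* The entries of matrices in $\mathcal B$ lie in $[1/(RN),1]$. Partition their logarithms into intervals of length $1/n$, and choose a representative from each cell that meets $\mathcal B$. There are at most $(1+n\log(RN))^{KN}$ representatives.

For a representative $\beta$, define the following functions of a document:

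$$X_{kw}=\mathbf 1_{G_1\cap G_2}\,\frac{\#\{i:w_i=w\}}n\,\frac{\gamma_k\beta_{kw}}{f_w},$$

$$Y_k=\frac1n\sum_i\frac{\gamma_k\beta_{k,w_i}}{f_{w_i}}+\mathbf 1\{G_1\text{ fails}\}+\mathbf 1\{k\in S,\ G_2\text{ fails}\}.$$

They take values in $[0,3]$. The events $G_1,G_2$ are symmetric in the word positions. So the conditional bounds of Lemma 8, together with (B.2), give

$$\mathbf EX_{kw}\ge(1-2\xi)\pi_k\beta^\circ_{kw},\qquad\mathbf EY_k\le\pi_k+C\xi/K.$$

Apply Hoeffding's inequality and a union bound to these variables and to $\mathbf 1_{G_1\cap G_2}$, over all representatives. By the hypothesis on $D$, with the stated probability every corpus average is within $e^{-L}/(KN)$ of its mean. This error is at most $\eta_w/K$ for every $w$, and at most $\xi/K$.

Given $\tilde\beta$, take its representative. By Lemma 9, $\hat C_{kw}$ is at least $1-C\xi$ times the corpus average of $X_{kw}$. Hence

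$$\hat C_{kw}+\eta_w/K\ge(1-C\xi)\pi_k\beta^\circ_{kw}.$$

Summing over $w$ gives the lower bound on $M_k$. In every document, Lemma 9 also gives $\frac1n\sum_i\phi_{ik}\le(1+C\xi)Y_k+\xi/K$. Since $\sum_w\eta_w\le3\xi$ and $\pi_k\ge c/K$, we get $M_k\le(1+C\xi)\pi_k$. The claims follow. ∎

### B.5 Proof of Theorem 1 and Corollary 2

Work on the event of Lemma 10. We show by induction that $\beta^t\in\mathcal B$ and that, for a constant $c_1$ not depending on $C_0$,

$$\beta^t_{kw}\ge c_1e^{-L}\nu_w,\qquad\bar\beta^t_w\le\nu_w/c_1. \tag{B.10}$$

These statements hold at $t=0$ by the hypotheses on the initialization. Suppose they hold up to time $t$, and let $\beta$ be the representative of $\beta^t$.

*Entrywise bounds.* We have $M_k=\Theta(1/K)$, $\beta^{t+1}_{kw}\ge\eta_w/(KM_k)$, and

$$\sum_kM_k\beta^{t+1}_{kw}=\hat\mu_w+\eta_w\le2\nu_w.$$

These give (B.10) at time $t+1$.

Next, $\gamma_kr_w\ge c\beta_{kw}^*/f_w$ for $k\in S$, and (A3) gives $\mathbf E[f_w\mid k\in S]\le\beta_{kw}+C\bar\beta_w$. By Jensen's inequality and (B.10) at time $t$,

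$$\beta^{t+1}_{kw}\ge\tfrac12\beta^\circ_{kw}\ge c\,\beta^*_{kw}\frac{\beta_{kw}}{\beta_{kw}+\bar\beta_w}\ge ce^{-L}\beta^*_{kw}. \tag{B.11}$$

These constants do not depend on $C_0$. For $C_0$ large enough, $\beta^{t+1}$ therefore satisfies the entrywise condition defining $\mathcal B$.

*KL bounds.* Adjacent matrices have errors $d_k$ differing by at most $1/n\le\xi$. Lemmas 7 and 10 therefore give

$$\Psi^{t+1}\le\Psi^t-\frac{c(\Psi^t)^2}{L^2}+C\xi,\qquad d_k^{t+1}\le d_k^t-\frac{c(d_k^t)^2}{L^2}+C\Psi^t+C\xi. \tag{B.12}$$

We use an elementary fact. Suppose $0<a\le1/2$, and $y_j\in[0,1]$ and $y_{j+1}\le y_j-ay_j^2+b$ for all $j<t$. Then

$$y_t\le\sqrt{b/a}+\min\{y_0,1/(at)\}. \tag{B.13}$$

We need this only for $b\le a$. In that case the map $y\mapsto y-ay^2+b$ is increasing on $[0,1]$ and fixes $\sqrt{b/a}$. So $z_j=(y_j-\sqrt{b/a})_+$ satisfies $z_{j+1}\le z_j-az_j^2$, which gives (B.13).

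Let $\delta_0\le c/L^2$ bound the initial errors. For $1\le j\le t+1$, (B.13) gives first

$$\Psi^j\le CL\sqrt\xi+\min\{\delta_0,CL^2/j\},$$

and then

$$d_k^j\le\delta_0+CL\big(\delta_0+L\sqrt\xi\big)^{1/2}\le\delta.$$

The last step uses $\xi\le c/L^6$. This completes the induction.

Now apply (B.13) to $d_k^j$ starting at time $\lfloor t/2\rfloor$. From that time on, $\Psi^j\le C(L\sqrt\xi+L^2/t)$. Hence

$$d_k^t\le CL^2/t+CL\big(L\sqrt\xi+L^2/t\big)^{1/2}\le\epsilon_t.$$

By (B.1), $\|\gamma-\gamma^*\|_1\le C\sqrt{\epsilon_t}$ at the representative of $\beta^t$. Lemmas 9 and 10 then give the claim about proportions. This proves Theorem 1. ∎

For Corollary 2, use Algorithm 1 or 2 with $\eta=\xi\nu$ and $L=\log(1/\xi)$. Begin with a small constant $\xi=\xi_0$. Seeds of purity $1-\xi_0$ give $\beta^0\ge(1-4\xi_0)\beta^*$, so Theorem 1 applies.

After $\lceil1/\xi\rceil$ iterations the KL errors are at most $CL^2\xi^{1/4}$, and $\beta^t\ge c\xi\beta^*$ by (B.11). Use this matrix as the seeds for a new stage, with $\xi^2$ in place of $\xi$. For $\xi_0$ small, it satisfies the hypotheses of the new stage. The same corpus can be used, since the event in Lemma 10 does not involve the seeds.

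Stop when $CL^2\xi^{1/4}\le\epsilon^2/2$. At that point $1/\xi=\mathrm{poly}(1/\epsilon)$. Choose $n$, $D$ and $\alpha$ for this last stage, take a union bound over the stages, and apply Pinsker's inequality. ∎

## C Case study 2: Proofs of the lower bounds

### C.1 Logarithmic length is necessary

The proof of Theorem 3 counts moments, in the spirit of Regev and Vijayaraghavan (2017).

Choose sign vectors as in (6.1), with $N\le C\log K$. For $u\in[-1,1]^K$, let $\beta(u)$ be the sign topics with $h_k=(1+\rho u_k)/2$. Then $\beta(0)\ge(1-\rho)\beta(u)$. So $\beta(0)$ provides seeds of purity $1-\rho$ for all these models.

The law of a document is determined by the probabilities of the multisets of $n$ words. For $n\le c\log K$, the number of these is

$$\binom{N+n-1}n\le\Big(\frac{e(N+n)}n\Big)^n\le K-1.$$

The probabilities are continuous in $u$. By the Borsuk–Ulam theorem, every continuous map from the boundary of $[-1,1]^K$ to $\mathbb R^{K-1}$ takes the same value at some pair $u,-u$. For this pair, $\beta(u)$ and $\beta(-u)$ generate the same law.

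Choose $k$ with $|u_k|=1$. Then $\|\beta(u)_k-\beta(-u)_k\|_1=\rho$. For $l\ne k$, taking the inner product with $\chi_k$ gives $\|\beta(u)_k-\beta(-u)_l\|_1\ge3/8-5/128>\rho$. ∎

### C.2 The customary start fails

We prove Theorem 4. Take $N=K$ and $h_k=1/2$. Choose balanced signs with $|\langle\chi_k,\chi_l\rangle|=o(K)$ for $k\ne l$ and $|\sum_k\chi_{kw}|=o(K)$ for every $w$. Random balanced signs have these properties. A document chooses a uniformly random ordered pair of distinct topics and gives them proportions $2/3$ and $1/3$.

Call a document *typical* if $\frac1n\sum_i\chi_{j,w_i}$ is within $0.01$ of $\gamma_j^*/2$ for every $j$. The expectation of this average is $\gamma_j^*/2+o(1)$. By Hoeffding's inequality, a document is atypical with probability at most $K^{-3}$.

Since $D\ge K^5$, with probability $1-o(1)$ the following quantities are all within $o(K^{-2})$ of their means:

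- the fraction of atypical documents;
- each $\hat\mu_w$;
- for each $k,w$, the fraction of corpus positions that hold word $w$ in a document whose larger topic is $k$.

Work on this event, which does not depend on the iterates. In particular $\eta_w\le4\xi/N$.

Suppose that, for some $h\in\{1/2,1/3\}$,

$$N\beta_{jw}=1+h\chi_{jw}\pm0.001\qquad\text{for all }j,w. \tag{C.1}$$

This holds initially with $h=1/2$. Consider a typical document whose larger topic is $k$. The first sweep gives

$$m_j=\sum_i\frac{\beta_{j,w_i}}{\sum_l\beta_{l,w_i}}=\frac nK\Big(1+h\big(\gamma_j^*/2\pm0.01\big)\pm0.003\Big).$$

Thus $m_k-m_j\ge0.04\,n/K$ for $j\ne k$, and $\alpha+m_k\le2n/K$. Since $\psi'(y)\ge y^{-2}$,

$$\psi(\alpha+m_k)-\psi(\alpha+m_j)\ge\frac K{100n}\ge5\log K.$$

It follows that $\phi_{ij}\le4K^{-5}$ for $j\ne k$. A further sweep gives $m_j\le1/K$ and $m_k\ge1$. The difference of digamma values is then at least $K/2-1$, so the bound on $\phi_{ij}$ persists. Up to a negligible error, the whole document is assigned to its larger topic.

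Consequently

$$K\hat C_{kw}=\frac23\beta_{kw}^*+\frac1{3(K-1)}\sum_{l\ne k}\beta^*_{lw}+o(1/N)=\frac{1+\chi_{kw}/3+o(1)}N.$$

Smoothing and normalizing change each entry by at most $(5\xi+o(1))/N$. So the next iterate satisfies (C.1) with $h=1/3$. By induction, so does every later iterate. Hence $\|\beta^t_k-\beta_k^*\|_1\ge1/6-0.001>0.16$ for all $k$ and all $t\ge1$. ∎

## References

- A. Agarwal, A. Anandkumar, P. Jain and P. Netrapalli. Learning sparsely used overcomplete dictionaries via alternating minimization. arXiv:1310.7991, 2013.
- A. Anandkumar, D. Foster, D. Hsu, S. Kakade and Y.-K. Liu. A spectral algorithm for latent Dirichlet allocation. *NIPS*, 2012.
- S. Arora, R. Ge and A. Moitra. Learning topic models: going beyond SVD. *FOCS*, 2012.
- S. Arora, R. Ge, T. Ma and A. Moitra. Simple, efficient, and neural algorithms for sparse coding. *COLT*, 2015.
- S. Arora, R. Ge, F. Koehler, T. Ma and A. Moitra. Provable algorithms for inference in topic models. *ICML*, 2016.
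- P. Awasthi and A. Risteski. On some provably correct cases of variational inference for topic models. arXiv:1503.06567, 2015.
- D. Blei, A. Ng and M. Jordan. Latent Dirichlet allocation. *JMLR*, 2003.
- Y. Chen, S. He, Y. Yang and F. Liang. Learning topic models: identifiability and finite-sample analysis. *JASA*, 2023.
- I. Csiszár and G. Tusnády. Information geometry and alternating minimization procedures. *Statistics & Decisions*, Supplement 1, 1984.
- B. Ghorbani, H. Javadi and A. Montanari. An instability in variational inference for topic models. *ICML*, 2019.
- C. Hillar and F. Sommer. When can dictionary learning uniquely recover sparse data from subsamples? *IEEE Transactions on Information Theory*, 2015.
- M. Hughes, D. I. Kim and E. Sudderth. Reliable and scalable variational inference for the hierarchical Dirichlet process. *AISTATS*, 2015.
- J. Kwon and C. Caramanis. The EM algorithm gives sample-optimality for learning mixtures of well-separated Gaussians. *COLT*, 2020.
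- J. Li and A. Barron. Mixture density estimation. *NIPS*, 1999.
- Y. Li, Y. Liang and A. Risteski. Recovery guarantee of non-negative matrix factorization via alternating updates. *NIPS*, 2016.
- V. Nguyen and N. Ho. The geometry of identifiability and recovery in categorical admixture models. arXiv:2612.41741, 2026.
- D. Pati, A. Bhattacharya and Y. Yang. On statistical optimality of variational Bayes. *AISTATS*, 2018.
- Y. Rabani, L. Schulman and C. Swamy. Learning mixtures of arbitrary distributions over large discrete domains. *ITCS*, 2014.
- O. Regev and A. Vijayaraghavan. On learning mixtures of well-separated Gaussians. *FOCS*, 2017.
- C. Zhong, S. Mukherjee and B. Sen. Variational inference for latent variable models in high dimensions. arXiv:2506.01893, 2025.
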